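\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Exponentially accurate transition kernels for McKean-Vlasov equations with bounded interaction and arbitrary initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Transition-density methods solve a linear Fokker-Planck equation for all initial distributions by learning one conditional density. We show that this representation extends, with exponentially small error, to McKean-Vlasov equations whose drift contains a bounded measurable pairwise interaction in the directions of the noise. We construct a probability kernel conditioned on an initial state and $N$ further points. Its average over independent draws from any initial distribution reproduces the solution on $[0,T]$ within $17e^{-cN}$ in total variation. The rate $c$ depends only on $T$ and the bound on the interaction, and not on the dimension. The interacting particle system, a kernel of the same type, has error $\mathcal O(1/N)$. We then determine how $N$ must grow with time. On the torus with unit diffusion, the least $N$ that achieves a fixed small error at time $t$ is $\exp((2\max\{\lambda,0\}+o(1))t)$, where $\lambda$ is the top Lyapunov exponent of the equation in total variation. If $\lambda<0$, then $\mathcal O(\log(1/\eps))$ points give error $\eps$ at all times. A one-dimensional example shows that the exponent in our upper bound is sharp, up to a constant factor, jointly in $N$ and $t$. The results concern the number of conditioning points; network size and training cost are not estimated.
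\end{abstract}

\section{Introduction}

The law of a diffusion process evolves by a Fokker-Planck equation (FPE). In models of synchronization, aggregation and collective motion, the drift of an individual depends on the distribution of the whole population. The FPE is then nonlinear and is called a McKean-Vlasov equation. Its solution is often needed for many initial distributions under the same dynamics, which makes it attractive to approximate the solution operator once.

General neural operators \cite{deeponet,fno} take a discretized initial density as input, and the method of \cite{wang} uses a Gaussian-mixture description of it. For linear FPEs, one can avoid encoding the initial distribution. Zeng, Wan, Wang, Nobile and Zhou \cite{zeng} learn the transition density $K(x,t|x_0)$ with a conditional normalizing flow (see also \cite{saporiti}) and recover the solution from
\begin{equation}\label{eq:CK}
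p(x,t)=\int K(x,t|x_0)\,\mu(\dd x_0).
\end{equation}
The model has finitely many inputs and always returns a probability density. A uniform $L^1$ error in $K$ passes to every initial distribution $\mu$ without amplification. The paper \cite{zeng} ends by proposing an extension to other evolution equations. A nonlinear solution operator cannot have the form \eqref{eq:CK}, since the right-hand side is linear in $\mu$. All three advantages are kept, however, by the formula
\begin{equation}\label{eq:NCK}
p(x,t)\approx\int K(x,t|x_0,y_1,\dots,y_N)\,\mu(\dd x_0)\mu(\dd y_1)\cdots\mu(\dd y_N),
\end{equation}
where $K$ is a conditional probability density that does not depend on $\mu$. A flow representing $K$ is conditioned on $(N+1)d$ coordinates, so the approach depends on how small $N$ can be.

Propagation of chaos \cite{sznitman} gives a first answer, because the law of one particle in an interacting system has the form \eqref{eq:NCK}. Its error is $\mathcal O(1/N)$, and this order is attained in a Gaussian example \cite{lacker23}. See \cite{arnese} for non-pairwise interactions and \cite{delarue} for estimates uniform in time. Chassagneux, Szpruch and Tse \cite{cst} reach weak order $N^{-k}$, for every fixed $k$, by Romberg extrapolation. They require smooth coefficients and observables, and the extrapolation weights change sign. Hess-Childs and Rowan \cite{hcr} expand the particle marginals to every fixed order for bounded interactions. Their corrections are signed and depend on the initial law. Instabilities are also known to end the validity of particle approximations at times of order $\log N$ \cite{hankwan}. That is a statement about a particular particle system, and it leaves open what other kernels can do.

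Positive expansions in independent samples appear in two other settings. Wild sums \cite{wild} give them for Boltzmann equations with Maxwellian cutoff collisions, where the nonlinearity is already a jump mechanism. For a single biased coin, Nacu and Peres \cite{nacu} relate exponentially fast simulation to analyticity; see \cite{leme} for several coins. We borrow from this literature the use of analyticity and the idea of correcting a Bernstein-type approximation by derivatives \cite{lorentz,holtz}, which is also a standard form of statistical bias reduction \cite{jiao}. Here the output is a measure on path space, and positivity must be obtained without a lower bound on its density.

In this work we study the best possible formula \eqref{eq:NCK} for bounded pairwise interactions acting in the directions of the noise. There are four results.

First, we construct a kernel whose error is exponentially small in $N$, uniformly over all initial distributions (Theorem~\ref{thm:upper}). The estimate holds in total variation on path space. It requires no smoothness of the interaction and no ellipticity, and its constants do not depend on the dimension. Thus $\mathcal O(\log(1/\eps))$ points suffice, whereas each of the particle estimates above requires a power of $1/\eps$.

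Second, the error of any kernel over all initial distributions is controlled, up to the optimal error, by its error on distributions with $\mathcal O(N^4)$ atoms (Proposition~\ref{prop:atoms}). This is the nonlinear counterpart of the reduction to Dirac initial data in \cite[Proposition~1]{zeng}.

Third, we identify the cost of time. For every equation in our class on the torus with unit diffusion, the optimal $N$ at a fixed small error has exponential growth rate exactly $2\max\{\lambda,0\}$, where $\lambda$ is the top Lyapunov exponent (Theorem~\ref{thm:time}). For smooth gradient interactions on the torus, $\lambda$ can be read off from the stationary solutions.

Fourth, two examples show the limits of any improvement. In the first, our upper bound is matched for all $N\ge1$ and $t\ge1$ (Theorem~\ref{thm:sharp}). In the second, an exact formula with a random number of points needs at least $\sqrt{2d/\pi}$ points on average. A dimension-free statement must therefore allow an error.

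Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:kernel} constructs the kernel, Section~\ref{sec:time} treats long times, and Section~\ref{sec:examples} presents examples. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Problem setup and reformulation}\label{sec:setup}

Let $E$ be $\R^d$ or $\T^d=(\R/2\pi\mathbb Z)^d$, and let $W$ be a $d'$-dimensional Brownian motion. Consider
\begin{equation}\label{eq:sde}
\dd X_t=f(X_t)\,\dd t+g(X_t)\big(b[\mu_t](X_t)\,\dd t+\dd W_t\big),\qquad \mu_t=\mathrm{Law}(X_t),\qquad b[\mu](x)=\int b(x,y)\,\mu(\dd y).
\end{equation}
Throughout the paper, $f:E\to\R^d$ and $g:E\to\R^{d\times d'}$ are Lipschitz, and $b:E\times E\to\R^{d'}$ is Borel with $|b|\le B$ for some $B>0$. The matrix $g$ may be degenerate, as in kinetic models. The laws $\mu_t$ solve the nonlinear FPE
\begin{equation}
\partial_tp=-\nabla\cdot\big(p\,(f+g\,b[p])\big)+\tfrac12\nabla\cdot\nabla\cdot(gg^{\top}p)
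\end{equation}
in the sense of distributions.

For each initial law $\mu$, equation \eqref{eq:sde} has a unique weak solution (Appendix~\ref{app:girsanov}), and we write $S_t\mu=\mu_t$. Let $P^\mu_z$ be the law on $C([0,T];E)$ of the diffusion started at $z$ with the field $b[S_t\mu]$ held fixed. If $P^\mu_{z,t}$ denotes its marginal at time $t$, then $S_t\mu=\int P^\mu_{z,t}\,\mu(\dd z)$.

\subsection{Notation}
We write $\cP$ for the probability measures on $E$ and $\cM_0$ for the Banach space of complex measures of total mass zero. The norm $\|\sigma\|$ of a measure is the mass of $|\sigma|$, so it is the $L^1$ norm when $\sigma$ has a density. For independent points $y_1,\dots,y_n$ with law $\mu$, we put $\hat\mu_n=\frac1n\sum_i\delta_{y_i}$.

An \emph{$N$-point kernel} is a Markov kernel $K(\cdot|x_0,y_1,\dots,y_N)$ from $E^{N+1}$ to $E$. We write $K[\mu]=\int K\,\dd\mu^{\otimes(N+1)}$ and define the optimal error and the optimal number of points by
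\[
\cE_N(t)=\inf_K\sup_{\mu\in\cP}\|S_t\mu-K[\mu]\|,\qquad N(t,\eps)=\min\{N\ge1:\cE_N(t)\le\eps\}.
\]
The Lipschitz constant and the top Lyapunov exponent of the equation are
\[
\Lambda(t)=\sup_{\mu\ne\nu}\frac{\|S_t\mu-S_t\nu\|}{\|\mu-\nu\|},\qquad
\lambda=\lim_{t\to\infty}\frac{\log\Lambda(t)}t=\inf_{t>0}\frac{\log\Lambda(t)}t .
\]
One always has $\Lambda(t)\le\sqrt2e^{B^2t}$ (Appendix~\ref{app:girsanov}). Since $\Lambda$ is submultiplicative, the limit exists in $[-\infty,B^2]$.

\section{The multi-point transition kernel}\label{sec:kernel}

Fix $A\ge1$ and $a\in\R$ such that
\begin{equation}\label{eq:stab}
\Lambda(t)\le Ae^{at}\quad(t\ge0),\qquad\text{and put}\qquad \kappa(T)=\Big(1+\int_0^Te^{as}\,\dd s\Big)^2.
\end{equation}
The choice $(A,a)=(\sqrt2,B^2)$ is always allowed, so this is not an extra assumption.

\begin{theorem}\label{thm:upper}
There is $c>0$, depending only on $A$, $a$ and $B$, with the following property. For all $T>0$ and $N\ge1$, there is a Markov kernel $K$ from $E^{N+1}$ to $C([0,T];E)$ such that
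\begin{equation}\label{eq:main}
\Big\|P^\mu_{x_0}-\int K(\cdot|x_0,y)\,\mu^{\otimes N}(\dd y)\Big\|\le17\exp\Big(-\frac{cN}{\kappa(T)}\Big)
\qquad\text{for all }x_0\in E,\ \mu\in\cP .
\end{equation}
In particular, $\cE_N(t)\le17\exp(-cN/\kappa(T))$ for $t\le T$. Each $K(\cdot|x_0,y)$ is absolutely continuous with respect to the law of the diffusion without interaction started at $x_0$.

Proof. See Appendix~\ref{app:upper}.
\end{theorem}

By the last assertion, the time marginals of $K$ start from $\delta_{x_0}$. They have densities whenever the diffusion without interaction has transition densities. In that case they give \eqref{eq:NCK} for all $0<t\le T$ at once.

\subsection{How far does the solution extend to complex initial data?}

The first ingredient is a holomorphic extension whose radius is governed by the real stability bound \eqref{eq:stab}. Positivity will come from the way its $L^q$ bound depends on $q$.

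\begin{proposition}\label{prop:holo}
There is $c_0=c_0(A,a,B)\in(0,1]$ such that the following holds with $\varrho=c_0\kappa(T)^{-1/2}$. For all $\mu\in\cP$ and $x_0\in E$, there is a map $Z$ on $\{\sigma\in\cM_0:\|\sigma\|<\varrho\}$, holomorphic into $L^q(P^\mu_{x_0})$ for every $1\le q<\infty$, with
\[
\|Z(\sigma)\|_{L^q}\le\exp\Big(\frac{q\|\sigma\|^2}{2\varrho^2}\Big),\qquad
Z(\sigma)P^\mu_{x_0}=P^{\mu+\sigma}_{x_0}\quad\text{whenever }\mu+\sigma\in\cP .
\]
Moreover, $\E\|P^{\hat\mu_n}_{x_0}-P^\mu_{x_0}\|\to0$ as $n\to\infty$.

Proof. See Appendix~\ref{app:holo}.
\end{proposition}

\subsection{Construction of the kernel}

We solve the equation with atomic initial data and remove the sampling bias by differentiating in the masses of the atoms. To let these masses vary independently, fix a point $o\in E$ and normalize a finite measure $\nu\ge0$ by
\[
\Pi(\nu)=\frac{\nu+(1-\nu(E))^2\delta_o}{\nu(E)+(1-\nu(E))^2}.
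\]
The denominator is at least $3/4$, and $\Pi$ is the identity on $\cP$.

Given a function $\phi$ on $\cP$ and points $y_1,\dots,y_n$, put $F(w)=\phi(\Pi(\sum_iw_i\delta_{y_i}))$ for $w\in[0,\infty)^n$. For $h>0$ and a function $u$ of one variable, let
\[
Vu=u(h),\qquad Ru=u(h)-u(0)-hu'(0)=\int_0^h(h-s)u''(s)\,\dd s .
\]
A superscript $I\subset\{1,\dots,n\}$ means that the operation is applied in each variable $w_i$, $i\in I$. For an integer $m\ge0$, define
\begin{equation}\label{eq:est}
\phi_{h,m}(y_1,\dots,y_n)=\sum_{|I|\le m}(-1)^{|I|}R^IV^{I^c}F .
\end{equation}
The term $I=\emptyset$ is the plug-in value $F(h,\dots,h)$. The whole expression is linear in $\phi$ and does not involve the law of the points.

\begin{proposition}\label{prop:bias}
Let $\phi:\cP\to\mathbb C$ be measurable, $0<\varrho\le1$ and $r=\varrho/40$. Assume that, for every $\mu\in\cP$,
\begin{enumerate}
\item[(a)] there is a holomorphic function on $\{\sigma\in\cM_0:\|\sigma\|<\varrho\}$, bounded by $M$, that equals $\phi(\mu+\sigma)$ whenever $\mu+\sigma\in\cP$;
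\item[(b)] $\E\phi(\hat\mu_n)\to\phi(\mu)$.
\end{enumerate}
Let $n$ be Poisson with mean $1/h$, and let the $y_i$ have law $\mu$, all independent. Then, with $k=m+1$,
\[
|\E\phi_{h,m}(y_1,\dots,y_n)-\phi(\mu)|\le kM\Big(\frac{ehk}{r^2}\Big)^k .
\]
Proof. See Appendix~\ref{app:bias}.
\end{proposition}

Apply \eqref{eq:est} to the measure-valued map $\Phi(\mu)=P^\mu_{x_0}$. The result $\Phi_{h,m}$ is a signed measure, and it has mass one because $R$ annihilates constants. Its negative part is exponentially small in $m$, even when $m$ is proportional to $1/h$.

\begin{proposition}\label{prop:pos}
Let $\varrho$ be as in Proposition~\ref{prop:holo}, $r=\varrho/40$ and $q=m+1$. If $hq\le10^{-3}r^2$ and $nh\le2$, then for all $x_0,y_1,\dots,y_n$ the negative part of $\Phi_{h,m}(y_1,\dots,y_n)$ has mass at most $39^{-q}$.

Proof. See Appendix~\ref{app:pos}.
\end{proposition}

The kernel of Theorem~\ref{thm:upper} is now explicit. Take $h=2/N$, $q=\lfloor10^{-3}r^2/h\rfloor$ and $m=q-1$. Draw a Poisson number $n$ with mean $N/2$. If $q\ge1$ and $n\le N$, use the normalized positive part of $\Phi_{h,m}(y_1,\dots,y_n)$. Otherwise use the law of the diffusion without interaction. The kernel $K$ is the average of these measures over $n$.

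\subsection{Reduction to atomic initial distributions}

A learned kernel need not be close to the one just constructed. It can nevertheless be validated on a finite-dimensional family of problems. Let $\cP_n$ denote the probability measures with at most $n$ atoms.

\begin{proposition}\label{prop:atoms}
There is an absolute constant $C$ such that, for $n\ge C(N+1)^4$, every $t>0$ and every $N$-point kernel $\widehat K$,
\[
\sup_{\mu\in\cP}\|S_t\mu-\widehat K[\mu]\|\le2\sup_{\mu\in\cP_n}\|S_t\mu-\widehat K[\mu]\|+3\cE_N(t).
\]
Proof. See Appendix~\ref{app:atoms}.
\end{proposition}

Together with Theorem~\ref{thm:upper}, this reduces operator approximation at accuracy $\eps$ to FPEs whose initial data are weighted sums of $\mathcal O(\log^4(1/\eps))$ Dirac masses.

\section{Long-time behavior of the number of conditioning points}\label{sec:time}

Sampling fluctuations have size $N^{-1/2}$, and the equation can amplify them by $e^{\lambda t}$. The next theorem shows that on the torus no kernel avoids this effect, and that nothing else contributes to the exponential growth rate.

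\begin{theorem}\label{thm:time}
Let $0<\eps\le1$. The constants below depend on the equation but not on $t$ or $\eps$.
\begin{enumerate}
\item[(i)] If $\lambda<0$, then $N(t,\eps)\le C\log(2/\eps)$ for all $t>0$. If $\lambda\ge0$, then $N(t,\eps)\le C_\eta e^{2(\lambda+\eta)t}\log(2/\eps)$ for every $\eta>0$.
\item[(ii)] If $E=\T^d$, $g=I$ and $\lambda>0$, there are $c,\eps_0>0$ such that $N(t,\eps)\ge ce^{2\lambda t}$ for all $t>0$ and $\eps\le\eps_0$.
\end{enumerate}
Consequently, for $E=\T^d$, $g=I$ and every sufficiently small fixed $\eps$,
\[
\lim_{t\to\infty}\frac1t\log N(t,\eps)=2\max\{\lambda,0\}.
\]
Proof. See Appendix~\ref{app:time}.
\end{theorem}

Part (ii) does not assume that the instability comes from a stationary solution. It also applies to periodic or chaotic dynamics.

\section{Examples}\label{sec:examples}

\subsection{Gradient interactions and the Kuramoto model}

For a stationary solution $\mu$, let $\lambda(\mu)$ be the exponential growth rate of the linearized equation on $\cM_0$.

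\begin{proposition}\label{prop:gradient}
Let $E=\T^d$, $g=I$, $f=-\nabla U_1$ and $b(x,y)=-\nabla_xU_2(x,y)$, where $U_1,U_2$ are smooth and $U_2$ is symmetric. Then $\lambda$ is the supremum of $\lambda(\mu)$ over the stationary solutions.

Proof. See Appendix~\ref{app:gradient}.
\end{proposition}

The Kuramoto model has $d=1$, $f=0$ and $b(x,y)=-\gamma\sin(x-y)$ with $\gamma>0$. At the uniform distribution, the linearization has eigenvalues $(\gamma-1)/2$ and $-k^2/2$ for $k\ge2$. Other stationary solutions exist only for $\gamma>1$, and their linearizations have nonpositive spectrum \cite{bgp}. Hence $\lambda=(\gamma-1)/2$. Below the synchronization threshold $\gamma=1$, the number of points is $\mathcal O(\log(1/\eps))$ at all times. Above it, $N(t,\eps)=e^{(\gamma-1+o(1))t}$ for small fixed $\eps$.

\subsection{An Ornstein-Uhlenbeck process with mean-field forcing}

\begin{theorem}\label{thm:sharp}
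Consider $\dd X_t=(-X_t+2e^{1/4}\,\E\sin X_t)\,\dd t+\dd W_t$ on $\R$. There are absolute constants $c,C>0$ such that
\[
c\exp(-CNe^{-2t})\le\cE_N(t)\le17\exp(-cNe^{-2t})\qquad\text{for all }N\ge1,\ t\ge1 .
\]
Proof. See Appendix~\ref{app:sharp}.
\end{theorem}

Here \eqref{eq:stab} holds with $a=1$, so $\kappa(t)=e^{2t}$. The exponent in Theorem~\ref{thm:upper} is therefore optimal up to a constant factor, even for entire coefficients. The lower bound uses only Gaussian initial distributions.

\subsection{The cost of an exact formula in high dimension}

One might hope to remove the error in \eqref{eq:main} by making $N$ random, as in a Wild sum. This cannot be done with a mean number of points that is independent of $d$.

\begin{proposition}\label{prop:exact}
Let $E=\R^d$, $f=0$, $g=I$ and $b(x,y)=y/\max\{1,|y|\}$. Suppose that $S_1\mu=\sum_{N\ge0}\omega_NK_N[\mu]$ for all $\mu\in\cP$, where $(\omega_N)$ is a fixed probability vector and $K_N$ is an $N$-point kernel. Then $\sum_NN\omega_N\ge\sqrt{2d/\pi}$.

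Proof. See Appendix~\ref{app:exact}.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For McKean-Vlasov equations of the form \eqref{eq:sde}, one conditional probability kernel represents the solutions for all initial distributions, with an error exponentially small in the number of conditioning points. That number does not depend on the dimension. On the torus with unit diffusion, its exponential growth rate in time is determined by the top Lyapunov exponent.

We have not bounded the size of a normalizing flow that represents the kernel, or the cost of training it. Formula \eqref{eq:est} has exponentially many terms and is not proposed as an algorithm. Singular interactions and law-dependent diffusion matrices are also outside our results, since the proof uses Girsanov's theorem with bounded drifts.

\appendix
\section{Holomorphic dependence on the initial distribution}

\subsection{Girsanov estimates}\label{app:girsanov}

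Let $X^z$ solve $\dd X=f(X)\dd t+g(X)\dd W$ with $X_0=z$. For a bounded Borel field $v:[0,T]\times E\to\mathbb C^{d'}$, weight Wiener measure by
\[
\exp\Big(\int_0^Tv(t,X^z_t)\cdot\dd W_t-\frac12\int_0^T(v\cdot v)(t,X^z_t)\,\dd t\Big),
\]
where the dot product is bilinear. Let $\sP_z[v]$ be the image of this measure under $X^z$, and let $\sP_{z,t}[v]$ be its time marginals. These measures have mass one, and $P^\mu_z=\sP_z[b[S_\cdot\mu]]$.

Let $v$ be real. Let $\beta$ be complex, with $|\beta(t,x)|\le\bar\beta(t)$ and $\int_0^T\bar\beta^2\le s^2$. Under the weight associated with $v$, the process $\widetilde W=W-\int v\,\dd t$ is a Brownian motion. The density $Z_\beta$ of $\sP_z[v+\beta]$ with respect to $\sP_z[v]$ is the conditional expectation, given $X^z$, of $Y_\beta=\exp(\int\beta\cdot\dd\widetilde W-\frac12\int\beta\cdot\beta\,\dd t)$. Every such exponential has mean one, and
\[
|Y_\beta|^q=Y_{q\operatorname{Re}\beta}\exp\Big(\frac{q^2-q}2\int|\operatorname{Re}\beta|^2\dd t+\frac q2\int|\operatorname{Im}\beta|^2\dd t\Big).
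\]
Therefore
\begin{equation}\label{eq:Lq}
\|Z_\beta\|_{L^q}\le e^{qs^2/2}\quad(q\ge1),\qquad\|Z_\beta-1\|_{L^2}^2\le e^{s^2}-1 .
\end{equation}
The map $\beta\mapsto Z_\beta\in L^q$ is locally bounded for the supremum norm and holomorphic on complex lines, so it is entire.

For real $v,v'$, Girsanov's theorem and Pinsker's inequality give, for the laws restricted to $[0,t]$,
\begin{equation}\label{eq:pinsker}
\|\sP_z[v]-\sP_z[v']\|^2_{[0,t]}\le\int_0^t\!\int|v-v'|^2(s,x)\,\sP_{z,s}[v](\dd x)\,\dd s .
\end{equation}
As in \cite{lacker18}, this makes the Picard iteration for the marginals converge and gives weak uniqueness for \eqref{eq:sde}. The iteration also shows that all kernels below are measurable in their parameters. For $\Delta_t=\|S_t\mu-S_t\nu\|$, inequality \eqref{eq:pinsker} yields $\Delta_t^2\le2\Delta_0^2+2B^2\int_0^t\Delta_s^2\,\dd s$. Hence $\Lambda(t)\le\sqrt2e^{B^2t}$.

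\subsection{One time step}

Put $\tau=(16B)^{-2}$.

\begin{lemma}\label{lem:step}
For $\mu\in\cP$ and $0\le t\le\tau$, there is a holomorphic map $\Sigma^\mu_t$ from the open unit ball of $\cM_0$ to $\cM_0$ such that $\|\Sigma^\mu_t(\sigma)\|\le2\|\sigma\|$, and $\Sigma^\mu_t(\sigma)=S_t(\mu+\sigma)-S_t\mu$ whenever $\mu+\sigma\in\cP$. The field $b[\Sigma^\mu_\cdot(\sigma)]$ is holomorphic in $\sigma$ for the supremum norm on $[0,\tau]\times E$.
\end{lemma}

\begin{proof}
For a bounded Borel complex field $\beta$ on $[0,\tau]\times E$, define
\[
\Theta_t(\sigma,\beta)=\int\sP_{z,t}\big[b[\mu_\cdot]+\beta\big]\,(\mu+\sigma)(\dd z)-\mu_t\in\cM_0,\qquad\Gamma_\sigma(\beta)=b[\Theta_\cdot(\sigma,\beta)].
\]
Both are holomorphic in $(\sigma,\beta)$, and $\|\Theta_t(\sigma,0)\|\le\|\sigma\|$. If $\|\beta\|_\infty\le4B$, then \eqref{eq:Lq} and $\|\mu+\sigma\|\le2$ give
\[
\|\Theta_t(\sigma,\beta)-\Theta_t(\sigma,0)\|\le3\sqrt\tau\,\|\beta\|_\infty=\frac3{16B}\|\beta\|_\infty .
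\]
Thus $\Gamma_\sigma$ preserves the ball $\|\beta\|_\infty\le2B$, and by Cauchy's estimate it is $3/8$-Lipschitz there. Its fixed point $\beta(\sigma)$ is a uniform limit of holomorphic iterates and satisfies $\|\beta(\sigma)\|_\infty\le\frac{16}{13}B\|\sigma\|$. Set $\Sigma^\mu_t(\sigma)=\Theta_t(\sigma,\beta(\sigma))$; its norm is at most $\frac{16}{13}\|\sigma\|$. If $\mu+\sigma\in\cP$, then $b[S_\cdot(\mu+\sigma)-S_\cdot\mu]$ is a fixed point in the same ball, so it equals $\beta(\sigma)$.
\end{proof}

Write $\Sigma^\mu_\tau(\sigma)=L_\mu\sigma+Q_\mu(\sigma)$, where $L_\mu$ is the derivative at zero. Cauchy's estimates give $\|L_\mu\|\le2$, and $\|Q_\mu(\sigma)\|\le4\|\sigma\|^2$ for $\|\sigma\|\le1/2$. Let $L^{(j)}_\mu=L_{\mu_{(j-1)\tau}}\cdots L_{\mu_\tau}L_\mu$, with $L^{(0)}_\mu$ the identity.

For $\nu\in\cP$, the measure $L^{(j)}_\mu(\nu-\mu)$ is the right derivative of $S_{j\tau}(\mu+\theta(\nu-\mu))$ at $\theta=0$. Every real element of $\cM_0$ is a multiple of a difference of two probability measures. Taking difference quotients gives one inequality below, and integrating along segments gives the other:
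\begin{equation}\label{eq:lin}
\sup\{\|L^{(j)}_\mu v\|:\mu\in\cP,\ v\text{ real},\ \|v\|=1\}=\Lambda(j\tau).
\end{equation}
In particular, $\|L^{(j)}_\mu\|\le2\Lambda(j\tau)$ on complex measures. Finally, the iterates $\sigma_{j+1}=\Sigma^{\mu_{j\tau}}_\tau(\sigma_j)$ satisfy
\begin{equation}\label{eq:duhamel}
\sigma_j=L^{(j)}_\mu\sigma_0+\sum_{i<j}L^{(j-1-i)}_{\mu_{(i+1)\tau}}Q_{\mu_{i\tau}}(\sigma_i)
\end{equation}
as long as they are defined.

\subsection{Proof of Proposition~\ref{prop:holo}}\label{app:holo}

Constants in this proof depend only on $A$, $a$ and $B$. We have $\sum_{0\le i\tau\le T}e^{ai\tau}\le C\kappa(T)^{1/2}$. Let $\sigma_0=\sigma$ with $\|\sigma\|<\varrho$. We claim that, for small $c_0$,
\[
\|\sigma_j\|\le4Ae^{aj\tau}\|\sigma\|\le\tfrac12\qquad(j\tau\le T).
\]
The second inequality follows from the bound on the sum. If the first holds below index $j$, then \eqref{eq:lin} and \eqref{eq:duhamel} give
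\[
\|\sigma_j\|\le2Ae^{aj\tau}\|\sigma\|\Big(1+64A^2e^{-a\tau}\|\sigma\|\sum_{i<j}e^{ai\tau}\Big)\le2Ae^{aj\tau}\|\sigma\|(1+Cc_0),
\]
which closes the induction.

For $t\in[j\tau,(j+1)\tau)\cap[0,T]$, set $\beta(t,\cdot)=b[\Sigma^{\mu_{j\tau}}_{t-j\tau}(\sigma_j)]$. This field is holomorphic in $\sigma$, and it equals $b[S_t(\mu+\sigma)-S_t\mu]$ when $\mu+\sigma\in\cP$. It obeys $|\beta(t,x)|\le\bar\beta(t):=Ce^{at}\|\sigma\|$. Since $\int_0^Te^{2at}\dd t\le(1+|a|)\kappa(T)$, a further decrease of $c_0$ gives $\int_0^T\bar\beta^2\le\|\sigma\|^2/\varrho^2$. Take $Z(\sigma)=Z_\beta$ with $v=b[\mu_\cdot]$ and apply \eqref{eq:Lq}.

For the last assertion, put
\[
\bar\mu_t=\frac1n\sum_iP^\mu_{y_i,t},\qquad\Delta_t=\|\bar\mu_t-S_t\hat\mu_n\|,\qquad
\eta(z)=\int_0^T\!\int|b[\bar\mu_t-\mu_t]|^2\,\dd P^\mu_{z,t}\,\dd t .
\]
At each $(t,x)$, the vector $b[\bar\mu_t-\mu_t](x)$ is an average of $n$ independent centered vectors bounded by $2B$. Hence $\E\eta(x_0)\le4B^2T/n$. The same bound holds for $\E\eta(y_i)$, because the cross terms still vanish after conditioning on $y_i$. By \eqref{eq:pinsker},
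\[
\|P^\mu_z-P^{\hat\mu_n}_z\|^2_{[0,t]}\le2\eta(z)+2B^2\int_0^t\Delta_s^2\,\dd s .
\]
The average of the left side over $z=y_1,\dots,y_n$ is at least $\Delta_t^2$. Gronwall's inequality gives $\sup_{t\le T}\E\Delta_t^2=\mathcal O(1/n)$. Taking $z=x_0$ completes the proof. \qed

\section{Proofs of the remaining results in Section~\ref{sec:kernel}}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

\emph{Derivative bounds.} Let $\nu\ge0$ have mass $s$, and let $\zeta$ be a complex measure with $\|\zeta\|\le1/10$. Replacing $\nu$ by $\nu+\zeta$ changes the numerator of $\Pi$ by a measure of norm at most
\[
(2+2|1-s|)\|\zeta\|\le5(1-s+s^2)\|\zeta\|.
\]
Hence $\Pi(\nu+\zeta)=(\Pi(\nu)+\xi)/(1+\xi(E))$ with $\|\xi\|\le5\|\zeta\|\le1/2$. This expression is holomorphic in $\zeta$, and
\begin{equation}\label{eq:Pi}
\|\Pi(\nu+\zeta)-\Pi(\nu)\|\le20\|\zeta\| .
\end{equation}
By (a), $F$ extends holomorphically, with bound $M$, to the complex $\ell^1$ ball of radius $r$ about any point of the orthant. Let $|I|=l\ge1$. Cauchy's formula on a polydisc of radius $r/l$ gives
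\begin{equation}\label{eq:cauchy}
\Big|\prod_{i\in I}\partial_i^2F\Big|\le M2^l(l/r)^{2l},\qquad\text{and hence}\qquad|R^IV^{I^c}F|\le M(hl/r)^{2l}.
\end{equation}
We also have $\E\binom nl=h^{-l}/l!\le(e/(hl))^l$.

\emph{Comparison of $h$ and $2h$.} Write $G(h)=\E\phi_{h,m}$. For $\theta\in[0,1]$, define
\[
V_\theta u=(1-\theta)u(h)+\tfrac\theta2\big(u(0)+u(2h)\big),\qquad R_\theta u=V_\theta u-u(0)-hu'(0),
\]
\[
H(\theta)=\sum_{|I|\le m}(-1)^{|I|}R_\theta^IV_\theta^{I^c}F .
\]
Then $H(0)=\phi_{h,m}$. Also, $R_1$ is one half of the operator $R$ for the step $2h$, and a point with weight zero is absent from $F$. Thus $H(1)$ is the mean of $\phi_{2h,m}$ over the subsample that keeps each point independently with probability $1/2$. By Poisson thinning, $\E H(1)=G(2h)$.

The operators $V_\theta$ and $R_\theta$ have the same derivative in $\theta$, namely $Du=\frac12(u(0)+u(2h))-u(h)$. Fix an index $j$ and a set $I\not\ni j$ with $|I|<m$. When the derivative falls on the variable $j$, the terms indexed by $I$ and $I\cup\{j\}$ cancel. Therefore
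\[
H'(\theta)=(-1)^m\sum_{|I|=m}\sum_{j\notin I}R_\theta^ID^{\{j\}}V_\theta^{(I\cup\{j\})^c}F .
\]
The operator $V_\theta$ is an average of point evaluations. By Taylor's formula, $R_\theta u$ and $Du$ are integrals of $u''$ against positive measures on $[0,2h]$, of mass at most $h^2$ and equal to $h^2/2$, respectively. There are $k\binom nk$ terms, so \eqref{eq:cauchy} yields
\[
|G(2h)-G(h)|\le k\,\E\binom nk\,\frac{h^{2k}}2\,M2^k(k/r)^{2k}\le\frac{kM}2\Big(\frac{2ehk}{r^2}\Big)^k .
\]
Apply this with $h/2,h/4,\dots$ and sum:
\[
\Big|G(h)-\lim_{j\to\infty}G(2^{-j}h)\Big|\le kM(ehk/r^2)^k .
\]

\emph{The limit.} The terms of \eqref{eq:est} with $|I|=l\ge1$ contribute at most $M(ehl/r^2)^l$ to $G(h)$, which tends to zero with $h$. The remaining term is $\E\phi(\Pi(hn\hat\mu_n))$. As $h\to0$, we have $n\to\infty$ and $hn\to1$ in probability, so $\|\Pi(hn\hat\mu_n)-\hat\mu_n\|\to0$ in probability. By (a), $\phi$ is bounded and uniformly continuous in norm. By (b), $G(h)\to\phi(\mu)$. \qed

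\subsection{Proof of Proposition~\ref{prop:pos}}\label{app:pos}

Let $w^*=(h,\dots,h)$ and $\nu=\Pi(h\sum_i\delta_{y_i})$. Let $Y(w)$ be the density of $\Phi(\Pi(\sum_iw_i\delta_{y_i}))$ with respect to $P^\nu_{x_0}$, so that $Y(w^*)=1$. By Proposition~\ref{prop:holo} and \eqref{eq:Pi}, $Y$ extends holomorphically to $|w-w^*|_1\le r$, with
\[
\|Y(w)\|_{L^q}\le\exp\big(q|w-w^*|_1^2/(8r^2)\big).
\]
Fix $I$ with $1\le l=|I|\le m$, and put $s=\frac r2\sqrt{l/q}$. The operator $R^IV^{I^c}$ evaluates derivatives at points within $\ell^1$ distance $lh$ of $w^*$, and $lh\le s$ because $2hq\le r$. The polydiscs of radius $s/l$ in the variables $I$ about these points lie within distance $2s\le r$ of $w^*$. On them, $\|Y\|_{L^q}\le e^{l/8}$. Cauchy's formula gives
\[
\|R^IV^{I^c}Y\|_{L^q}\le e^{l/8}(hl/s)^{2l}=e^{l/8}(4h^2lq/r^2)^l .
\]
There are $\binom nl\le(2e/(hl))^l$ sets of size $l$. Their total contribution is at most $(8e^{9/8}hq/r^2)^l\le40^{-l}$. Hence the density $Y_*$ of $\Phi_{h,m}$ satisfies $\|Y_*-1\|_{L^q}\le1/39$. Where $Y_*<0$, we have $|Y_*|\le|Y_*-1|^q$. Integrating this inequality proves the claim. \qed

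\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Take the kernel defined after Proposition~\ref{prop:pos}. Absolute continuity holds because all the measures $P^\nu_{x_0}$ are equivalent to $\sP_{x_0}[0]$. We show that the error is at most $6e^{-q}$. This is trivial for $q=0$, so let $q\ge1$. There are three contributions.

First, for each Borel function $\psi$ on path space with $|\psi|\le1$, the function $\phi(\mu)=\int\psi\,\dd P^\mu_{x_0}$ satisfies (a) and (b) with $M=2$, by Proposition~\ref{prop:holo}. Proposition~\ref{prop:bias} and the supremum over $\psi$ give
\[
\|\E\Phi_{h,m}-P^\mu_{x_0}\|\le2q(e/1000)^q\le e^{-q}.
\]

Second, a signed measure of mass one differs in norm from its normalized positive part by twice the mass of its negative part. For $n\le N$ we have $nh\le2$, so this replacement costs at most $2e^{-q}$ by Proposition~\ref{prop:pos}.

Third, \eqref{eq:cauchy} gives $\|\Phi_{h,m}\|\le2(1+(hq/r)^2)^n\le2(1.01)^n$. The event $n>N$ therefore costs at most
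\[
3\,\E\big[1.01^n\mathbf 1_{n>N}\big]\le3(0.505)^N\,\E2^n=3(0.505)^Ne^{N/2}\le3e^{-N/6}\le3e^{-q}.
\]

Finally, $q+1>10^{-3}r^2N/2=cN/\kappa(T)$ with $c=c_0^2/(3.2\cdot10^6)$, and $6e<17$. This proves \eqref{eq:main}. Integrating over $x_0$ and taking time marginals gives the bound on $\cE_N(t)$. \qed

\subsection{Proof of Proposition~\ref{prop:atoms}}\label{app:atoms}

Let $K$ be another $N$-point kernel, and let $\psi$ be a real Borel function with $|\psi|\le1$. The function $\phi(\mu)=\int\psi\,\dd(\widehat K[\mu]-K[\mu])$ is a polynomial of degree at most $k=N+1$ with a bounded integral kernel. It therefore satisfies (b). Put $s=\sup_\cP|\phi|$.

By the Jordan decomposition, every $\sigma\in\cM_0$ can be written as $\sum_{j=1}^4z_j(\nu_j-\mu)$ with $\nu_j\in\cP$ and $\sum_j|z_j|\le2\|\sigma\|$. The polynomial $z\mapsto\phi(\mu+\sum_jz_j(\nu_j-\mu))$ is bounded by $s$ on $[0,1/4]^4$. By Markov's inequality for polynomials, each partial derivative multiplies the supremum on this cube by at most $8k^2$. Taylor's formula at zero gives
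\[
|\phi(\mu+\sigma)|\le s\exp(16k^2\|\sigma\|).
\]
Thus (a) holds with $\varrho=1/(16k^2)$ and $M=es$.

Apply Proposition~\ref{prop:bias} with $m=0$ and $h=r^2/(4e^2)$. It shows that $\phi(\mu)$ is within $s/4$ of the mean of $\phi$ at a random atomic measure. With probability at least $3/4$, that measure has at most $1+4/h\le Ck^4$ atoms. Hence $s\le s/2+\sup_{\cP_n}|\phi|$. Taking the supremum over $\psi$, we obtain
\[
\sup_\cP\|\widehat K[\mu]-K[\mu]\|\le2\sup_{\cP_n}\|\widehat K[\mu]-K[\mu]\| .
\]
The triangle inequality and the infimum over $K$ finish the proof. \qed

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

Condition \eqref{eq:stab} holds for every $a>\lambda$ with a suitable $A$. The function $\kappa$ is bounded if $a<0$, and it is $\mathcal O(e^{2at})$ if $a>0$. Thus Theorem~\ref{thm:upper} gives (i). The final limit follows from (i), (ii) and $N(t,\eps)\ge1$.

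For (ii), we combine a Pliss-type selection of an expanding orbit with Le Cam's two-point argument. Fix a time $T>0$. Unless stated otherwise, constants do not depend on $T$.

\emph{Step 1: smoothing.} There are $c_*,C_*>0$ such that, as densities on $\T^d$,
\begin{equation}\label{eq:smooth}
S_\tau\mu\ge c_*,\qquad\|S_\tau\mu-S_\tau\nu\|_\infty\le C_*\|\mu-\nu\|\qquad(\mu,\nu\in\cP).
\end{equation}
The first inequality follows from Aronson's theorem \cite{aronson}: with unit diffusion and bounded measurable drift, the transition density has Gaussian upper and lower bounds whose constants depend only on the dimension, the drift bound and the time horizon.

For the second, let $G_t$ be the heat kernel, so that $G_t\le CG_{2t}$ and $|\nabla G_t|\le Ct^{-1/2}G_{2t}$. Iterating Duhamel's formula gives $\nu_t\le CG_{2t}*\nu$ for $t\le\tau$. Since $|b[\mu_t-\nu_t]|\le C\|\mu-\nu\|$ on this interval, the difference $u_t=\mu_t-\nu_t$ satisfies
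\[
|u_t|\le CG_{2t}*\big(|\mu-\nu|+\|\mu-\nu\|\nu\big)+C\int_0^t(t-s)^{-1/2}G_{2(t-s)}*|u_s|\,\dd s .
\]
The same iteration absorbs the integral into the first term, which proves \eqref{eq:smooth}. Difference quotients then give $\|L_\mu v\|_\infty\le C_*\|v\|$ for real $v\in\cM_0$.

\emph{Step 2: an expanding orbit.} Choose an integer $\ell$ with $T+\tau\le\ell\tau<T+2\tau$, and put $\lambda'=\lambda-1/((\ell+1)\tau)$. For every $J$, identity \eqref{eq:lin} and $\Lambda(J\tau)\ge e^{\lambda J\tau}$ provide $\mu\in\cP$ and a real unit vector $v$ with $\|L^{(J)}_\mu v\|\ge\frac12e^{\lambda J\tau}$.

Let $j^*\le J$ maximize $e^{-\lambda'j\tau}\|L^{(j)}_\mu v\|$. The maximum is at least $\frac12e^{J/(\ell+1)}$, while the terms with $j\le\ell$ are bounded independently of $J$. For large $J$ we therefore have $j^*\ge\ell+1$. Move the origin of time to $(j^*-\ell)\tau$, call the state at that time $\mu$, and rescale the tangent vectors. By maximality of $j^*$, the resulting vectors $v_j$ satisfy
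\[
\|v_\ell\|=1,\qquad\|v_j\|\le e^{-\lambda'(\ell-j)\tau}\le3e^{-\lambda(\ell-j)\tau}\quad(-1\le j\le\ell),\qquad v_j=L^{(j)}_\mu v_0\quad(j\ge0).
\]
Step~1, applied to the preceding time step, gives $\mu\ge c_*$ and $\|v_0\|_\infty\le3C_*$.

\emph{Step 3: nonlinear separation.} For $0<\theta\le\min\{c_*/(3C_*),1/8\}$, the measure $\nu=\mu+\theta v_0$ belongs to $\cP$. Put $\sigma_j=S_{j\tau}\nu-S_{j\tau}\mu$ and $\theta_j=\theta e^{-\lambda(\ell-j)\tau}$. Choose $A$ with $\Lambda(t)\le Ae^{3\lambda t/2}$. Let $j\le\ell$, and suppose that $\|\sigma_i\|\le4\theta_i$ for $i<j$. Then \eqref{eq:duhamel} gives
\[
\|\sigma_j-\theta v_j\|\le128A\,\theta_j^2\sum_{i<j}e^{-\lambda(j-i)\tau/2}\le C\theta_j^2 .
\]
Fix $\theta$ so small that also $C\theta\le1/2$. Then $\|\sigma_j\|\le4\theta_j$, and the induction continues up to $j=\ell$. At that index it gives $\|\sigma_\ell\|\ge\theta/2$.

\emph{Step 4: comparison of the samples.} Let $s=\ell\tau-T\in[\tau,2\tau)$, $\mu'=S_s\mu$ and $\nu'=S_s\nu$. Then $\|S_T\mu'-S_T\nu'\|\ge\theta/2$. By \eqref{eq:smooth}, $\mu'\ge c_*$ and $\|\mu'-\nu'\|_\infty\le C\theta e^{-\lambda T}$. The relative entropy of $\nu'$ with respect to $\mu'$ is therefore at most $\int(\nu'-\mu')^2/\mu'\le C\theta^2e^{-2\lambda T}$. By tensorization and Pinsker's inequality, every $N$-point kernel satisfies
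\[
\|K[\mu']-K[\nu']\|\le\|\mu'^{\otimes(N+1)}-\nu'^{\otimes(N+1)}\|\le C\theta\sqrt{N+1}\,e^{-\lambda T}.
\]
Hence $\theta/2\le2\cE_N(T)+C\theta\sqrt{N+1}\,e^{-\lambda T}$. If $N\ge1$ and $\cE_N(T)\le\eps_0:=\theta/8$, then $N\ge ce^{2\lambda T}$. \qed

\section{Proofs of the results in Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:gradient}}\label{app:gradient}

By parabolic regularity and \eqref{eq:smooth}, the densities in $S_\tau\cP$ are bounded in every $C^k$ norm and bounded below. Their closure $\mathcal K$ in total variation is compact, and $S_\tau\mathcal K\subset\mathcal K$.

For $\mu'$ near $\mu$, the operator $L_{\mu'}$ is the derivative of $\Sigma^\mu_\tau$ at $\mu'-\mu$. Indeed, the two agree on the directions $\nu-\mu'$, $\nu\in\cP$, which span $\cM_0$. Hence $\Psi_j(\mu)=\log\|L^{(j)}_\mu\|$ is a subadditive sequence of upper semicontinuous functions on $\mathcal K$. By \eqref{eq:lin},
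\[
\Lambda((j+1)\tau)\le2\sup_{\mathcal K}\|L^{(j)}_\mu\|\le4\Lambda(j\tau),\qquad\text{so}\qquad\lambda\tau=\lim_j\frac1j\sup_{\mathcal K}\Psi_j .
\]
We use the semi-uniform subadditive ergodic theorem \cite[Appendix~A]{morris}. For such a sequence over a continuous map of a compact metric space, it states that this limit is the supremum of $\inf_j\frac1j\int\Psi_j\,\dd\mathfrak m$ over the ergodic invariant probability measures $\mathfrak m$.

The free energy $\mathcal F(p)=\frac12\int p\log p+\int U_1p+\frac12\iint U_2\,p\otimes p$ is continuous on $\mathcal K$. It satisfies $\mathcal F(S_\tau p)\le\mathcal F(p)$, with equality only for stationary $p$. Since $\int(\mathcal F-\mathcal F\circ S_\tau)\,\dd\mathfrak m=0$, every invariant $\mathfrak m$ is carried by stationary solutions. The ergodic ones are therefore the point masses at stationary solutions $\mu$, and for these the value is $\tau\lambda(\mu)$. \qed

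\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{Upper bound.} We have $X_t=e^{-t}X_0+m_t+\xi_t$, where $\xi_t$ is an independent centered Gaussian variable of variance $(1-e^{-2t})/2$, and
\[
\dot m=-m+2\exp(e^{-2t}/4)\int\sin(e^{-t}y+m)\,\mu(\dd y),\qquad m_0=0 .
\]
For two initial laws, $\Delta=|m^\mu-m^\nu|$ satisfies $\dot\Delta\le(1+e^{-2t})\Delta+3\|\mu-\nu\|$. Hence $\Delta\le Ce^t\|\mu-\nu\|$. For $t\ge1$, Gaussian smoothing gives $\|S_t\mu-S_t\nu\|\le\|\mu-\nu\|+C\Delta$. For $t\le1$ we use the general bound on $\Lambda$. Thus \eqref{eq:stab} holds with $a=1$, and Theorem~\ref{thm:upper} applies with $\kappa(t)=e^{2t}$.

\emph{Lower bound.} Let $\mu^z=\mathcal N(z,1/2)$. Then $S_t\mu^z=\mathcal N(\varphi_t(z),1/2)$, where $\varphi$ is the flow of $\dot\varphi=-\varphi+2\sin\varphi$. Let $K$ be an $N$-point kernel with error at most $\eps\le2$, and put
\[
\Psi(z)=e^{-i\varphi_t(z)},\qquad P(z)=e^{1/4}\int e^{-ix}\,K[\mu^z](\dd x).
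\]
Then $|\Psi-P|\le2\eps$ on $\R$. The complex Gaussian density $\pi^{-1/2}e^{-(x-z)^2}$ has $L^1$ norm $e^{(\operatorname{Im}z)^2}$. Hence $P$ is entire and $|P(z)|\le2e^{(N+1)(\operatorname{Im}z)^2}$.

Let $s=12e^{1-t}$, and let $k$ be the least odd integer with $k\ge(N+1)s^2$. We compare the $k$th Taylor coefficients $\Psi_k$ and $P_k$ at zero. Cauchy's estimate on $|z|=s$ gives
\begin{equation}\label{eq:Pk}
|P_k|\le2(e/s)^k=2(e^t/12)^k\le\tfrac12(e^t/3)^k .
\end{equation}

Next, $\Psi(iu)=e^{U}$, where $U=-i\varphi_t(iu)$ solves $\dot U=-U+2\sinh U=U+U^3/3+\cdots$ with initial value $u$. The right-hand side has nonnegative Taylor coefficients. By Picard iteration, the coefficients of $U$ as a series in $u$ are nonnegative and dominate those of
\[
ue^t\big(1-u^2(e^{2t}-1)/3\big)^{-1/2},
\]
which solves $\dot U=U+U^3/3$. For $k=2j+1$ and $t\ge1$, it follows that
\begin{equation}\label{eq:Psik}
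|\Psi_k|\ge e^t\binom{2j}j4^{-j}\Big(\frac{e^{2t}-1}3\Big)^j\ge e^t(e^{2t}/8)^j\ge(e^t/3)^k .
\end{equation}

Along a complex trajectory, $v=|\operatorname{Im}\varphi|$ satisfies $\dot v\le-v+2\sinh v\le v+v^2$ while $v\le1$. Thus $v/(1+v)$ grows at most by the factor $e^t$. On the strip $|\operatorname{Im}z|\le e^{-t}/2$, the flow therefore exists up to time $t$ with $v<1$. There $\Psi$ is holomorphic and $|\Psi-P|\le e+2e^k\le3e^k$. The three-lines theorem gives $|\Psi-P|\le(6\eps e^k)^{1/2}$ for $|\operatorname{Im}z|\le e^{-t}/4$, so
\[
|\Psi_k-P_k|\le(6\eps e^k)^{1/2}(4e^t)^k .
\]
Comparing with \eqref{eq:Pk} and \eqref{eq:Psik}, we obtain $\eps\ge\frac1{24}(144e)^{-k}$. Since $k\le2+CNe^{-2t}$, this is the lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

We may assume that $\sum_NN\omega_N<\infty$. Let $G$ be the standard Gaussian density, and define the finite measure
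\[
\chi=\sum_N(N+1)\,\omega_NK_N(\cdot|0,\dots,0).
\]
By symmetry, $S_1\delta_0=G$. For $\mu^\theta=(1-\theta)\delta_0+\theta\delta_y$, positivity of the kernels gives
\begin{equation}\label{eq:onesided}
S_1\mu^\theta\ge\sum_N\omega_N(1-\theta)^{N+1}K_N(\cdot|0,\dots,0)\ge G-\theta\chi .
\end{equation}
On the other hand, $X_t=X_0+m_t+W_t$, where
\[
\dot m=(1-\theta)\bar b_t(m)+\theta\bar b_t(y+m),\qquad m_0=0,\qquad\bar b_t(x)=\E\,b(0,x+W_t).
\]
The function $\bar b_t$ is $1$-Lipschitz, smooth for $t>0$, and zero at the origin. By rotational symmetry, $\nabla\bar b_t(0)=c_tI$ with $0\le c_t\le1$. Hence
\[
u_y:=\partial_\theta m_1\big|_{\theta=0}=\int_0^1\exp\Big(\int_t^1c_s\,\dd s\Big)\bar b_t(y)\,\dd t .
\]
For a unit vector $v$, we have $u_{-sv}\to-cv$ as $s\to\infty$, with a constant $c\ge1$ independent of $v$.

Differentiating \eqref{eq:onesided} at $\theta=0$ gives $\chi\ge(1-u_y\cdot x)G-G(\cdot-y)$. Take $y=-sv$ and let $s\to\infty$, first on bounded sets. This yields $\chi\ge(1+c\,v\cdot x)G$. The supremum over a countable dense set of unit vectors gives $\chi\ge(1+|x|)G$. Comparing total masses,
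\[
\sum_NN\omega_N\ge\E|W_1|\ge d^{-1/2}\sum_{i=1}^d\E|W_1^i|=\sqrt{2d/\pi}.
\]
\qed

\end{document}
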